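\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{The logarithmic price of irrevocable estimation for stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimators that read the past of an unknown binary stationary process, with no bound on how far back they look, and assign probability to future words without ever withdrawing it. One effective estimator is shown to have redundancy at most \(\log n+7\) over \(n\) times the entropy rate, for every such process and every block length \(n\). For any countable class of estimators, a single ergodic process forces redundancy \(\log n-O(1)\) for all \(n\). We also give one algorithm that computes the whole future of every binary zero-entropy process from its past, with any prescribed positive error probability. Finally, for every binary ergodic process, an effective estimator almost surely gives all sufficiently long words their true probabilities up to a loss factor \(n\log^5 n\). This factor is optimal up to powers of \(\log n\), even at entropy zero.
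\end{abstract}

\section{Introduction}
Let \((X_t)_{t\in\Zb}\) be a binary stationary process with distribution \(P\) and entropy rate \(h\). We ask how much of \(P\) can be learned from one sample path by a procedure that never takes back what it has said.

Takahashi \cite{takahashi} considered estimators that read the sample up to a stopping time and then report the probability of a word within a prescribed error. He proved that for every countable class of them there is an ergodic process of entropy zero on which each member almost surely fails. This leaves open how large the unavoidable error is, and whether any guarantee holds for all ergodic processes. We answer both questions when the error is measured by code length.

Write \(S\) for the finite binary words, \(\Omega\) for the infinite binary sequences, and \(x\sqsubseteq z\) if \(z\) extends \(x\). The past at time \(t\) is \(\omega_t:=X_tX_{t-1}\cdots\in\Omega\), and the sample is \(\omega:=\omega_0\). For \(|x|=n\), put \(P(x):=P(X_1^n=x)\) and \(P(x|\omega):=P(X_1^n=x\mid\omega)\). Logarithms are to base 2. A subset of \(\Omega\) is effectively open if it is the union of a computably enumerable set of cylinders.

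A {\it semimeasure} is a function \(g:S\to[0,1]\) with \(g(x)\geq g(x0)+g(x1)\). We call \(f(x|\omega)\) a {\it lower estimator} if it is a semimeasure in \(x\) for every \(\omega\in\Omega\), and the sets \(\{\omega\mid f(x|\omega)>q\}\) are open. It is {\it effective} if these sets are effectively open, uniformly in \(x\) and rational \(q\). Thus a lower estimator has one unit of mass, spends each portion of it after reading finitely many symbols, and cannot recover what it has spent. Its redundancy is
\begin{align*}
R_n(f,P)&:=\E\log\frac{P(X_1^n|\omega)}{f(X_1^n|\omega)}\\
&\phantom{:}=\E[-\log f(X_1^n|\omega)]-nh\ \geq 0.
\end{align*}

\begin{theorem}\label{th-1}
(i) There is an effective lower estimator \(f\) such that, for every stationary \(P\) and every \(n\geq1\),
\[
R_n(f,P)\leq\log n+7.
\]
(ii) There is an absolute constant \(C\) such that for every lower estimator \(f\) some ergodic \(P\) satisfies
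\[
R_n(f,P)\geq\log n-C\quad\text{for all }n\geq1.
\]
If \(f\) is effective, \(P\) can be taken computable.
\end{theorem}

Applying (ii) to \(\sum_e2^{-e}f^{(e)}\) gives one process for a whole countable class \(\{f^{(1)},f^{(2)},\ldots\}\), with constant \(C+e\) for \(f^{(e)}\).

Let \(K(x|n,\omega)\) be prefix complexity given \(n\), and let \(M(x|\omega)\) be the a priori semimeasure of Solomonoff and Levin, both with oracle \(\omega\); see \cite{lv}. The usual comparison of complexity with entropy has an error term containing the complexity of \(P\). When the past is available, no such term is needed.

\begin{corollary}\label{col-1}
With the supremum over all stationary \(P\), computable or not,
\[
\sup_P\bigl(\E K(X_1^n|n,\omega)-nh\bigr)=\log n+O(1).
\]
Likewise \(\sup_PR_n(M,P)=\log n+O(1)\), and one computable ergodic \(P\) has \(R_n(M,P)=\log n+O(1)\) for all \(n\).
\end{corollary}

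Someone who knows \(P\) can raise an alarm as soon as \(P(x|X_{-m}^0)>\lambda\) for some \(m\). The alarm is almost surely raised when \(P(x|\omega)>\lambda\). By Doob's maximal inequality, given an alarm, \(x\) follows with probability at least \(\lambda\). The next theorem obtains both properties without \(P\), up to an arbitrarily small slack in the second.

\begin{theorem}\label{th-2}
For nonempty \(x\in S\) and rational \(\lambda,\delta\in(0,1)\) there are uniformly effectively open sets \(U=U(x,\lambda,\delta)\) such that, for every stationary \(P\),
\begin{gather}
P(\omega\notin U\text{ and }P(x|\omega)>\lambda)=0,\label{complete}\\
P(\omega\in U\text{ and }X_1^{|x|}=x)\geq\lambda P(\omega\in U)-\delta.\label{sound}
\end{gather}
\end{theorem}

\begin{corollary}\label{col-2}
There is an algorithm that, given a rational \(\delta\in(0,1)\) and the oracle \(\omega\), prints a finite or infinite sequence with the following property. For every stationary \(P\), with probability at least \(1-\delta\), the output is a prefix of \(X_1X_2\cdots\), and it is the whole sequence if \(h=0\). In particular, a stationary process has entropy zero if and only if its future is almost surely Turing computable from its past.
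\end{corollary}

So at entropy zero, where \(P(x)\) cannot in general be estimated at stopping times \cite{takahashi}, the conditional probabilities \(P(x|\omega)\) can all be found exactly, with confidence \(1-\delta\).

Our last theorem returns to \(P(x)\). Put
\[
D_n(f,P,\omega):=\sum_{|x|=n}P(x)\log\frac{P(x)}{f(x|\omega)}.
\]

\begin{theorem}\label{th-3}
(i) There is an effective lower estimator \(f\) such that for every ergodic \(P\), almost surely, all but finitely many \(x\in S\) satisfy
\[
f(x|\omega)\geq\frac{\max\{P(x),P(x|\omega)\}}{|x|\log^5|x|}.
\]
Hence \(D_n(f,P,\omega)\leq\log n+5\log\log n\) for all large \(n\).

(ii) For every countable class of lower estimators there is an ergodic \(P\) of entropy zero such that, for each \(f\) in the class, almost surely,
\[
D_n(f,P,\omega)\geq\log n-6\log\log n\quad\text{for all large }n.
\]
\end{theorem}

Part (ii) contains the negative theorem of \cite{takahashi}; see Remark~\ref{rem-source}.

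\begin{remark}
Without the past, no universal redundancy rate exists for ergodic sources (Shields \cite{shields}), and the theorem of Zvonkin--Levin and Brudno \cite{zl,brudno} gives only \(K(X_1^n)=nh+o(n)\). The closest earlier result that we know is the repetition-time code of Willems \cite{willems}, see also \cite{wz}. It uses the past and has expected length at most \(H(X_1^n)+O(\log n)\). However, \(H(X_1^n)/n-h\) can tend to zero arbitrarily slowly. Theorem~\ref{th-1} removes this term.

Ornstein \cite{ornstein}, answering a question of Cover, showed that \(P(x|\omega)\) is the almost sure limit of universal estimates; see \cite{algoet,mya} for later schemes and \cite{ds} for the algorithmic setting. Those estimates may be revised forever, so they give computability in the limit, whereas Corollary~\ref{col-2} gives computability. Kalikow, Katznelson and Weiss \cite{kkw} showed that an ergodic zero-entropy system has some generator whose next symbol is determined by a finite random part of the past. Corollary~\ref{col-2} allows error \(\delta\), but needs neither a recoding nor knowledge of the system.
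\end{remark}

\begin{remark}
We do not bound the amount of past that is read, and a lower estimator need not know when it has finished. In coding terms, the decoder halts, but the encoder cannot tell that it has found the shortest description.

This cannot be avoided. Suppose a rule stops almost surely on a fair coin and returns a final probability vector on \(\{0,1\}^n\). For every \(m\), a de Bruijn cycle gives a periodic process that agrees with the coin on \(m+n\) consecutive symbols. On this process the redundancy is at least \(n\) times the probability of stopping within \(m\) steps. The worst case is therefore at least \(n\).
\end{remark}

\begin{remark}
Several tools are borrowed. Lemma~\ref{lem-pred} mixes Markov predictors in the manner of \cite{ryabko}. Lemma~\ref{lem-ogd} is a stationary form of online gradient descent \cite{zinkevich}, close to the discounted strategies of \cite{kp}. Inequality (\ref{calib}) is a kind of smooth calibration \cite{fh}. The lower bounds follow \cite{takahashi} in changing the process after the estimator has committed itself. The size of the change is modelled on Chaitin's halting probability in Theorem~\ref{th-1}, and on Barzdin's lemma in Theorem~\ref{th-3}; see \cite{lv} for both.
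\end{remark}

\section{Finite Approximations and Predictors}
For a function \(g\) on \(\Omega\) we write \(g(t):=g(\omega_t)\), and we omit the argument when \(t=0\). Stationarity gives \(\E g(t)=\E g\).

\begin{lemma}\label{lem-approx}
Every lower estimator \(f\) is the increasing limit of lower estimators \(f_m\) that depend only on the first \(m\) symbols of \(\omega\) and vanish on words longer than \(m\). If \(f\) is effective, the \(f_m\) can be taken rational-valued and uniformly computable.
\end{lemma}
Proof)
For \(|x|\leq m\), take the infimum of \(f(x|\cdot)\) over the cylinder of length \(m\) containing \(\omega\). In the effective case, let \(g_m(x|\omega)\geq0\) be the best rational lower bound enumerated within \(m\) steps using at most \(m\) symbols. Working down from length \(m\), put \(f_m(x):=\max\{g_m(x),f_m(x0)+f_m(x1)\}\).
\qed

A {\it predictor} is a positive rational probability vector \(p(\cdot|\omega)\) on \(\{0,1\}\) that depends on finitely many symbols of \(\omega\). Its loss at time \(t\) is \(\ell^p(t):=-\log p(X_t|\omega_{t-1})\).

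\begin{lemma}\label{lem-pred}
One can compute predictors \(p_0\equiv1/2,p_1,\ldots\) and integers \(B_j\) such that the losses \(\ell_j\) of \(p_j\) satisfy:

(a) \(0\leq\ell_j\leq j+1\);

(b) for \(j\geq1\), every sequence, and every finite interval \(J\subset\Zb\),
\[
\sum_{t\in J}(\ell_j(t)-\ell_{j-1}(t))\leq2^{-j}|J|+B_j;
\]

(c) \(\limsup_j\E\ell_j\leq h\) for every stationary \(P\).
\end{lemma}
Proof)
Let \(\mathcal{P}_j\) consist of \(p_{j-1}\) and all predictors that depend on the first \(j\) symbols and whose values are multiples of \(2^{-j-1}\). Choose an integer \(L\geq2^j\log|\mathcal{P}_j|\). For \(0\leq k<L\), define
\[
p^{(k)}(X_t|\omega_{t-1}):=
\frac{\sum_{p\in\mathcal{P}_j}\prod_{i=t-k}^{t}p(X_i|\omega_{i-1})}
{\sum_{p\in\mathcal{P}_j}\prod_{i=t-k}^{t-1}p(X_i|\omega_{i-1})},
\]
and let \(p_j\) be the average of these \(L\) predictors. At each \(\omega\) it is a convex combination of members of \(\mathcal{P}_j\), so (a) follows by induction.

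Fix a residue \(\rho\) modulo \(L\), and use \(p^{(k)}\) at the times \(t\equiv\rho+k\). Over a complete cycle \(k=0,\ldots,L-1\) the product telescopes, so the loss exceeds that of any \(p\in\mathcal{P}_j\) by at most \(\log|\mathcal{P}_j|\). Fewer than \(2L\) times of \(J\) lie outside complete cycles. Averaging over \(\rho\) and using convexity of \(-\log\), we get
\[
\sum_{t\in J}(\ell_j(t)-\ell^p(t))\leq2^{-j}|J|+2L(j+1)
\]
for all \(p\in\mathcal{P}_j\). This proves (b), and also \(\E\ell_j\leq\E\ell^p+2^{-j}\). Every predictor with dyadic values belongs to \(\mathcal{P}_j\) for large \(j\). The infimum of their expected losses is \(\inf_mH(X_1|X_{-m}^0)=h\), which gives (c).
\qed

\section{Proof of Theorem~\ref{th-1}}
\subsection{Construction of the estimator}
We mix the predictors \(p_j\), weighting each by the amount by which it has recently improved on \(p_{j-1}\). These improvements have bounded expected sum. The predictors within \(1/n\) of optimal should then carry total weight of order \(1/n\).

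For \(j\geq1\) put
\[
e_j(t):=\ell_{j-1}(t)-\ell_j(t)+2^{2-j},\qquad b_j:=j+2,
\]
so that \(|e_j|\leq b_j\). Compute positive rationals \(\eta_j\) with
\[
\eta_jB_j\leq2^{-j},\quad12\eta_jb_j^2\leq16^{-j},\quad
\eta_{j+1}b_{j+1}\leq\eta_j^2/2.
\]
Then \(\sum_{i>j}\eta_ib_i\leq\eta_j^2\). Define computable functions of the past by
\begin{align*}
w_j(t)&:=\eta_j\sum_{k\geq0}(1-\eta_j)^ke_j(t-k)\\
&\phantom{:}=\eta_j^2\sum_{m\geq1}(1-\eta_j)^{m-1}\sum_{k=0}^{m-1}e_j(t-k).
\end{align*}
By Lemma~\ref{lem-pred}(b), the inner sum is at least \(3\cdot2^{-j}m-B_j\). Hence, for every sequence,
\begin{gather}
2^{1-j}\leq3\cdot2^{-j}-\eta_jB_j\leq w_j\leq b_j,\label{w-bound}\\
w_j(t)-w_j(t-1)=\eta_j(e_j(t)-w_j(t-1)).\label{w-rec}
\end{gather}
Let \(Z_j:=1+w_1+\cdots+w_j\) and \(Z:=\lim_jZ_j\). Since \(\E w_j=\E e_j\) and \(\ell_0=1\), telescoping gives \(\E Z\leq6\).

Let \(Q_j(\cdot|\omega)\) be the law of the future obtained by applying \(p_j\) repeatedly, starting from \(\omega\). Put
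\[
f(x|\omega):=\sum_{j\geq1}\Bigl(\frac1{Z_{j-1}}-\frac1{Z_j}\Bigr)Q_j(x|\omega).
\]
The coefficients are positive computable functions with sum at most 1, so \(f\) is an effective lower estimator. Moreover \(f\geq Z^{-2}\sum_jw_jQ_j\).

\subsection{Proof of the upper bound}
Fix \(n,m\geq1\). Put \(T_j:=w_j+\cdots+w_m\), \(T_{m+1}:=0\), and
\[
\psi(u):=\max\{0,1-nu\},\quad\pi_j:=\psi(T_{j+1})-\psi(T_j).
\]
Then \(0\leq\pi_j\leq nw_j\), and \(\sum_{j=1}^m\pi_j=1\) because \(T_1\geq1\). Let \(\Lambda_j:=\sum_{t=1}^n\ell_j(t)=-\log Q_j(X_1^n|\omega)\). Jensen's inequality and summation by parts give
\begin{equation}\label{jensen}
\begin{aligned}
&-\log f(X_1^n|\omega)-2\log Z-\log n\leq\sum_{j=1}^m\pi_j\Lambda_j\\
&\qquad=\Lambda_m+\sum_{j=2}^m\psi(T_j)(\Lambda_{j-1}-\Lambda_j)\\
&\qquad\leq\Lambda_m+\sum_{j=2}^m\psi(T_j)\sum_{t=1}^ne_j(t).
\end{aligned}
\end{equation}
We claim that future improvements may be replaced by past ones:
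\begin{equation}\label{calib}
\E\Bigl[\psi(T_j)\Bigl(\sum_{t=1}^ne_j(t)-nw_j\Bigr)\Bigr]\leq2^{-j}.
\end{equation}

If \(n\geq2^j\), then \(\psi(T_j)=0\) by (\ref{w-bound}). Suppose \(n<2^j\), and let \(\Gamma:=T_j(n)-T_j(0)\). By (\ref{w-rec}), each \(w_i\) moves by at most \(2n\eta_ib_i\) during the times \(0,\ldots,n\). Therefore \(|\Gamma|\leq4n\eta_jb_j\). Summing (\ref{w-rec}) over \(1\leq t\leq n\) also gives
\begin{equation}\label{gamma}
\Bigl|\Gamma-\eta_j\Bigl(\sum_{t=1}^ne_j(t)-nw_j\Bigr)\Bigr|
\leq2n^2\eta_j^2b_j+2n\eta_j^2.
\end{equation}
Let \(\Psi(u):=\int_0^u\psi\). Since \(\psi\) is \(n\)-Lipschitz,
\[
\Psi(T_j(n))-\Psi(T_j(0))\geq\psi(T_j)\Gamma-n\Gamma^2/2.
\]
The left side has mean zero by stationarity, so \(\E[\psi(T_j)\Gamma]\leq8n^3\eta_j^2b_j^2\). With (\ref{gamma}), this bounds the left side of (\ref{calib}) by \(12n^3\eta_jb_j^2\leq2^{-j}\), as claimed.

Since \(\psi\) is nonincreasing and \(w_j=T_j-T_{j+1}\),
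\[
\sum_{j=2}^m\psi(T_j)\,nw_j\leq n\int_0^\infty\psi=\frac12.
\]
Taking expectations in (\ref{jensen}), we obtain
\[
\E[-\log f(X_1^n|\omega)]\leq n\E\ell_m+\log n+2\log6+1.
\]
Let \(m\to\infty\) and apply Lemma~\ref{lem-pred}(c). This proves (i).

\subsection{Construction of a process}
We start from a fair coin and force more and more symbols to be copies of remote earlier symbols. At each stage, the proportion newly forced will match the mass that the estimator thereby wastes.

Let \(0=s_0<s_1<\cdots\leq1/2\) be a finite or infinite sequence with supremum \(s\). Put \(L_j:=9^j\) and \(a_j:=3\cdot9^j+1\) for \(j\geq1\), and \(a_0:=0\). Let \((\xi_t)_{t\in\Zb}\) be independent fair bits, and let \(\theta\) be uniform modulo 3 and independent of them. Call \(t\) a {\it data}, {\it key} or {\it selector} time according as \(t\equiv\theta\), \(\theta-1\) or \(\theta-2\). For a data time \(t\), the preceding selectors define
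\[
u_t:=\sum_{i\geq1}2^{-i}\xi_{t+1-3i}.
\]
If \(t\) is a data time and \(u_t\in[s_{j-1},s_j)\), put \(X_t:=\xi_{t-a_j}\); note that \(t-a_j\) is a key time. In all other cases put \(X_t:=\xi_t\). The process is a factor of the product of a Bernoulli shift and a three-point rotation, so it is stationary and ergodic.

Given \(z\in S\), place it at the times \(1,\ldots,|z|\) after the actual past. For a data time \(t\in[1,|z|]\), let \(u_t(z)\) be the value of \(u_t\) read from this sequence. The {\it expected symbol} at \(t\) is the symbol of this sequence at time \(t-a_j\) if \(u_t(z)\in[s_{j-1},s_j)\), and it is \(\xi_t\) if \(u_t(z)\geq s\).

Let \(\kappa(z)\) be the least \(u_t(z)\) over the data times at which \(z_t\) differs from the expected symbol, or \(\infty\) if there are none. Let \(N_z(J)\) be the number of data times \(t\in[1,|z|]\) with \(u_t(z)\in J\). Extending \(z\) cannot increase \(\kappa(z)\), and \(\kappa(X_1^n)=\infty\). For \(v\leq s\), the event \(\kappa(z)\geq v\) is determined by \((\theta,\omega)\).

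Call \(z\) {\it \(v\)-dead} if \(\kappa(z)<v\). For a semimeasure \(g\), let \(W(g,v)\leq1\) be the sum of \(g\) over the \(v\)-dead words that are minimal for \(\sqsubseteq\). Any prefix-free set of \(v\)-dead words has \(g\)-mass at most \(W(g,v)\). Hence \(W\) is nondecreasing in both arguments.

Now fix a lower estimator \(f\). With Lemma~\ref{lem-approx}, put
\[
g_0:=0,\quad g_j:=f_{L_j}(\cdot|\omega),\quad F_j(v):=\E W(g_j,v).
\]
Let \(\F_j\) be generated by \(\theta\), the selectors at times \(\leq0\), and \(X_{-L_j+1}^0\).

\begin{lemma}\label{lem-hidden}
(a) Given \(\F_j\), the bits \(\xi_t\) and \(\xi_{t-a_i}\), for \(i\geq j\) and data times \(t\in[1,L_j]\), are independent and fair.

(b) The joint law of the variables generating \(\F_j\), and the values \(F_j(v)\) for \(v\geq s_{j-1}\), depend only on \(s_1,\ldots,s_{j-1}\) among the parameters.
\end{lemma}
Proof)
For \(i\geq j\) we have \(a_i-a_{i-1}\geq2L_j\). So the intervals \((-L_j-a_i,L_j-a_i]\), \(i\geq j\), are disjoint from one another and from \((-L_j-a_{j-1},L_j]\).

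Condition on \(\theta\) and the past selectors. Each \(X_t\) with \(-L_j<t\leq0\) is then a specified bit of \(\xi\), different from those listed in (a). This proves (a). If such a \(t\) is a data time with \(u_t\geq s_{j-1}\), its bit is used nowhere else in the window, whatever the later parameters are. This proves the first part of (b).

Since \(a_{j-1}\leq L_j\), the event \(\kappa(z)\geq s_{j-1}\) belongs to \(\F_j\). For \(|z|\leq L_j\) and \(v\geq s_{j-1}\), part (a) gives
\[
\Pr(\kappa(z)\geq v\mid\F_j)=\one_{\kappa(z)\geq s_{j-1}}2^{-N_z([s_{j-1},v))}.
\]
The conditional probability that \(z\) is minimal \(v\)-dead is the difference of this expression at the parent of \(z\) and at \(z\). As \(g_j\) is \(\F_j\)-measurable, the rest of (b) follows.
\qed

We may therefore choose the parameters recursively. Put \(d_0:=r_0:=0\). Let \(\beta_j\) be the largest positive multiple \(\beta\) of \(2^{-j-3}\) such that
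\begin{equation}\label{choice}
8\beta\leq F_j(s_{j-1}+\beta)-d_{j-1}+2^{-j},
\end{equation}
and set
\[
r_j:=s_{j-1}+\beta_j,\quad s_j:=r_j+\beta_j,\quad d_j:=F_j(r_j).
\]
Monotonicity gives \(F_j(s_{j-1})\geq d_{j-1}\), so \(\beta=2^{-j-3}\) satisfies (\ref{choice}). Summing (\ref{choice}) gives \(8\sum_j\beta_j\leq2\), so all \(s_j\leq1/2\), as required.

For any real \(\beta\geq\beta_j\), the next multiple of \(2^{-j-3}\) strictly above \(\beta\) violates (\ref{choice}). It follows that
\begin{equation}\label{slope}
F_j(v)-d_{j-1}\leq8(v-s_{j-1})\quad\text{for all }v\geq r_j.
\end{equation}

Let \(P\) be the resulting process. If \(f\) is effective, the proof of Lemma~\ref{lem-hidden} computes the rational number \(F_j(v)\) for dyadic \(v\geq s_{j-1}\), since only finitely many selectors matter. Then the dyadic numbers \(s_j\) form a computable sequence, and \(P\) is computable by Lemma~\ref{lem-hidden}(b).

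\subsection{Proof of the lower bound}
Below, \(C\) denotes absolute constants that may change from line to line. Since \(R_n\geq0\), we may assume \(n\geq3\). Fix \(1\leq a\leq n/2\), and put \(v:=s+a/n\leq1\). Let \(G\) be the set of \(x\in\{0,1\}^n\) such that \(N_x([s,v))\geq1\) and
\[
N_x([s-u,s))\geq nu/96\quad\text{for all }u\in[a/n,s].
\]
It is determined by \(\theta\) and the past selectors. We first show that
\begin{equation}\label{good}
\Pr(X_1^n\notin G)\leq C/a.
\end{equation}

An interval \(J\subseteq[0,1)\) contains a dyadic interval \(J'\) with \(|J'|\geq|J|/4\). The count \(N_{X_1^n}(J')\) has mean at least \(n|J|/24\). The events \(u_t\in J'\) and \(u_{t+3k}\in J'\) have covariance at most \(2^{-k}|J'|\), so the variance is at most three times the mean. By Chebyshev's inequality,
\[
\Pr(N_{X_1^n}(J)<n|J|/48)\leq288/(n|J|).
\]
Apply this to \([s,v)\) and to the intervals \([s-2^ka/n,s)\) with \(k\geq0\) and \(2^ka/n\leq s\). Summing gives (\ref{good}).

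Let \(G':=\{x\in G\mid\kappa(x)\geq s\}\), which is determined by \((\theta,\omega)\). The main estimate is
\begin{equation}\label{mass}
\E\sum_{x\in G'}f(x|\omega)\leq Ca/n.
\end{equation}
For \(|x|=n\) with \(\kappa(x)\geq r_j\), let \(W_j(x)\leq g_j(x)\) be the sum of \(g_j\) over the minimal \(r_j\)-dead words extending \(x\). We bound \(W_j\) and \(g_j-W_j\) separately.

{\it The mass \(W_j\).}
Put \(\gamma_j(x):=W_j(x)-W_{j-1}(x)\) if \(\kappa(x)\geq r_j\), and \(\gamma_j(x):=0\) otherwise. Each minimal \(r_{j-1}\)-dead word extends a unique minimal \(r_j\)-dead word \(z\). Grouping by \(z\) writes \(W(g_j,r_j)-W(g_{j-1},r_{j-1})\) as a sum of nonnegative terms. When \(\kappa(x)\geq r_j\), the terms with \(z\sqsupseteq x\) add up to \(\gamma_j(x)\). So \(\gamma_j\geq0\) and, by (\ref{slope}),
\[
\E\sum_{|x|=n}\gamma_j(x)\leq d_j-d_{j-1}\leq8\beta_j.
\]

If \(n>L_j\), then \(\gamma_j=0\). Otherwise \(\gamma_j(x)\) is a function of \(\F_j\) and of the bits \(\xi_{t-a_j}\) for those data times with either \(n<t\leq L_j\), or \(1\leq t\leq n\) and \(u_t(x)<r_j\). Once \(\kappa(x)\geq r_j\), the event \(\kappa(x)\geq s\) prescribes the values of \(N_x([r_j,s))\) other bits from Lemma~\ref{lem-hidden}(a). Thus
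\[
\E[\gamma_j(x)\one_{\kappa(x)\geq s}\mid\F_j]
=2^{-N_x([r_j,s))}\E[\gamma_j(x)\mid\F_j].
\]
Let \(\chi(u):=1\) for \(u<a/n\), and \(\chi(u):=2^{-nu/96}\) otherwise. This function is nonincreasing, so the definition of \(G\) gives
\[
\E\sum_{x\in G'}\gamma_j(x)\leq8\beta_j\chi(s-r_j)\leq8\int_{s-s_j}^{s-r_j}\chi.
\]
The ranges of integration are disjoint. Hence, for every \(j\),
\begin{equation}\label{dead}
\E\sum_{x\in G'}W_j(x)\leq8\int_0^\infty\chi\leq Ca/n.
\end{equation}

{\it The mass \(g_j-W_j\).}
Let \(A\) be the set of \(x\in\{0,1\}^n\) with \(s\leq\kappa(x)<v\). Together with the minimal \(r_j\)-dead words that extend no member of \(A\), it forms a prefix-free set of \(v\)-dead words. Therefore
\[
\sum_{x\in A}(g_j(x)-W_j(x))\leq W(g_j,v)-W(g_j,r_j).
\]
The quantities \(g_j(x)-W_j(x)\) are nonnegative and determined by \((\theta,\omega)\). Given \((\theta,\omega)\), each \(x\in G'\) lies in \(A\) with probability at least \(1/2\), because \(N_x([s,v))\geq1\) and the \(\xi_t\), \(t\geq1\), are still fair. By (\ref{slope}),
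\[
\E\sum_{x\in G'}(g_j(x)-W_j(x))\leq2(F_j(v)-d_j)\leq16(v-s_{j-1}).
\]
Adding (\ref{dead}) and letting \(j\to\infty\) proves (\ref{mass}).

Finally, put \(\mu(x):=\Pr(X_1^n=x\mid\theta,\omega)\) and
\[
Y:=nf(X_1^n|\omega)/\mu(X_1^n).
\]
Since \(\kappa(X_1^n)=\infty\), (\ref{mass}) gives \(\E[Y\one_{X_1^n\in G}]\leq Ca\). With (\ref{good}), we get \(\Pr(Y\geq a^2)\leq C/a\). This also holds for \(a>n/2\), because \(\E Y\leq n\). Hence \(\E\log Y\leq C\), and
\begin{align*}
\E[-\log f(X_1^n|\omega)]&\geq H(X_1^n|\theta,\omega)+\log n-C\\
&\geq nh-\log3+\log n-C.
\end{align*}
This proves (ii).
\qed

\subsection{Proof of Corollary~\ref{col-1}}
The semimeasure \(M\) is an effective lower estimator, and it dominates every other one up to a constant factor. So the statements about \(M\) follow from Theorem~\ref{th-1}.

The coding theorem \cite{lv} gives \(K(x|n,\omega)\leq-\log M(x|\omega)+O(1)\) for \(|x|=n\), and hence the upper bound for \(K\). For the lower bound, fix \(n\) and apply Theorem~\ref{th-1}(ii) to
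\[
f(x|\omega):=\sum_{z\sqsupseteq x,\ |z|=n}2^{-K(z|n,\omega)}.
\]
The constant there does not depend on \(f\).
\qed

\section{Proof of Theorem~\ref{th-2}}
Let \(n:=|x|\) and \(Y(t):=\one_{X_{t+1}^{t+n}=x}-\lambda\). This is the gain from a unit bet on \(x\) made at time \(t\), and it is known at time \(t+n\). We write \(Y:=Y(0)\).

\begin{lemma}\label{lem-ogd}
From a computable \(g:\Omega\to[0,1]\) and a rational \(\epsilon\in(0,1)\) one can find a computable \(v:\Omega\to[0,1]\) such that, for every stationary \(P\),
\[
\E[vgY]\geq\max\{0,\E[gY]\}-\epsilon.
\]
\end{lemma}
Proof)
Put \(y(t):=g(t)Y(t)\) and \(\eta:=\epsilon/(2n+1)\). Let \(\Pi\) be the nearest-point projection onto \([0,1]\), and consider
\[
v(t)=\Pi\bigl((1-\eta^2)v(t-1)+\eta y(t-n)\bigr).
\]
Each step contracts distances by the factor \(1-\eta^2\), and \(y(t-n)\) is a computable function of \(\omega_t\). So there is a unique solution, and it has the form \(v(\omega_t)\) with \(v\) computable.

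Put \(z:=\eta y(0)-\eta^2v(n-1)\), so that \(|z|\leq2\eta\). For \(c\in\{0,1\}\),
\[
(v(n)-c)^2\leq(v(n-1)-c+z)^2.
\]
By stationarity, \(0\leq2\E[(v(n-1)-c)z]+4\eta^2\). Hence \(\E[(v(n-1)-c)y(0)]\geq-3\eta\). Since \(v\) moves by at most \(2\eta\) in one step,
\[
\E[(v(0)-c)y(0)]\geq-(2n+1)\eta=-\epsilon.
\]
The two values of \(c\) give the lemma.
\qed

To prove the theorem, we stake one unit in instalments. Let \(\Delta_1,\Delta_2,\ldots\) be a computable list of the cylinders of \(\Omega\) in which each occurs infinitely often. Put \(r_0:=1\). Given \(r_{j-1}\), let \(g_j:=r_{j-1}\one_{\Delta_j}\), take \(v_j\) from Lemma~\ref{lem-ogd} with \(\epsilon_j:=2^{-j-1}\delta\), and put
\[
r_j:=r_{j-1}-v_jg_j.
\]
The computable functions \(r_j\) decrease to a limit \(r\geq0\). The set
\[
U:=\{r<\delta/2\}=\bigcup_j\{r_j<\delta/2\}
\]
is effectively open, uniformly in \(x,\lambda,\delta\).

Let \(P\) be stationary, and put \(q:=\E[Y|\omega]=P(x|\omega)-\lambda\). By Lemma~\ref{lem-ogd},
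\[
\E[g_jY]\leq\E[r_{j-1}-r_j]+\epsilon_j\to0.
\]
Passing to the limit along the \(j\) with \(\Delta_j=\Delta\), we find \(\E[rq\one_\Delta]\leq0\) for every cylinder \(\Delta\). Thus \(rq\leq0\) almost surely. So \(r=0\) almost surely on \(\{q>0\}\), which proves (\ref{complete}).

Summing the inequalities \(\E[v_jg_jY]\geq-\epsilon_j\) gives \(\E[(1-r)q]\geq-\delta/2\). We have \(r<\delta/2\) on \(U\), and \(q\leq0\) almost surely off \(U\). Therefore
\[
\E[q\one_U]=\E[(1-r)q]+\E[rq\one_U]-\E[(1-r)q\one_{U^c}]\geq-\delta,
\]
which is (\ref{sound}).
\qed

\medskip
{\it Proof of Corollary~\ref{col-2}.}
Put \(\epsilon_n:=4^{-n}\delta/2\). The algorithm enumerates the nonempty words \(x\) with \(\omega\in U(x,1-\epsilon_{|x|},\epsilon_{|x|})\). Whenever such a word extends the current output, it prints the additional symbols.

By (\ref{sound}), a given word of length \(n\) is enumerated and differs from \(X_1^n\) with probability at most \(2\epsilon_n\). The sum over all words is \(\delta\). If \(h=0\), then \(P(X_1^n|\omega)=1\) almost surely, so every prefix of the future is enumerated by (\ref{complete}). As \(\delta\) is arbitrary, the future is almost surely computable from \(\omega\).

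Conversely, only countably many sequences are computable from \(\omega\). If the future is almost surely one of them, then \(P(\cdot|\omega)\) is almost surely purely atomic. So the sums \(\sum_{t=1}^n-\log P(X_t|\omega_{t-1})=-\log P(X_1^n|\omega)\) are almost surely bounded. The ergodic theorem gives \(h=0\).
\qed

\section{Proof of Theorem~\ref{th-3}}
\subsection{Proof of the upper bound}
Let \(|x|=n\) and \(1\leq k\leq n\). Let \(V(x,k)\) be the union of \(U(x,2^{-k},2^{-n})\) and the effectively open set
\[
\Bigl\{\omega\Bigm|\sup_{m\geq1}\frac1m\sum_{t=0}^{m-1}\one_{X_{-t-n+1}^{-t}=x}>2^{-k}\Bigr\}.
\]
By (\ref{sound}) and the maximal ergodic theorem,
\[
P(\omega\in V(x,k))\leq2^k(2P(x)+2^{-n}).
\]
Put
\[
g(x|\omega):=2^{-n}+\sum_{k=1}^n2^{1-k}\one_{\omega\in V(x,k)}.
\]
Then \(\E\sum_{|x|=n}g(x|\omega)\leq7n\).

Let \(P\) be ergodic and \(q:=\max\{P(x),P(x|\omega)\}\). If \(q>2^{-n}\), choose \(k\leq n\) with \(2^{-k}<q\leq2^{1-k}\). By (\ref{complete}) and the ergodic theorem, \(\omega\in V(x,k)\) outside a null set. So in either case \(g(x|\omega)\geq q\) almost surely.

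For each \(i\geq1\), approximate \(g\) on the words of length \(2^i\) from below, starting at zero, by computable rational functions of finitely many symbols of \(\omega\). Freeze the approximation before its total would exceed \(i^22^i\), and call the limit \(\tilde g\). By Markov's inequality and the Borel--Cantelli lemma, almost surely \(\tilde g=g\) for all large \(i\). Define
\[
f(x|\omega):=\sum_{i\geq1}\frac1{2i^42^i}\sum_{z\sqsupseteq x,\ |z|=2^i}\tilde g(z|\omega).
\]
This is an effective lower estimator, since \(\sum_i1/(2i^2)<1\). Almost surely, for all large \(i\) and all \(x\) with \(2^{i-1}<|x|\leq2^i\), the \(i\)th term is at least \(\max\{P(x),P(x|\omega)\}/(2i^42^i)\). This proves (i).

\subsection{Construction of a process}
By mixing the members of the class, it suffices to treat one lower estimator \(f\) and to obtain, almost surely,
\begin{equation}\label{goal}
D_n(f,P,\omega)\geq\log n-5\log\log n-4
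\end{equation}
for all large \(n\). For a set \(B\) of words of equal length, write \(f(B|\omega):=\sum_{x\in B}f(x|\omega)\).

For \(i\geq10\), put \(q_i:=\lfloor2^i/i^3\rfloor\). Choose \(2iq_i\) residue classes modulo \(2^i\), called {\it slots}, and divide them into groups \((i,1),\ldots,(i,q_i)\) of \(2i\) slots each. Since \(\sum_{i\geq10}2/i^2<1\), this can be done successively in \(i\) so that all slots are disjoint.

Let \(\zeta\) be a uniform 2-adic integer, and let each slot \(\sigma\) have a uniform phase \(\varphi_\sigma\in[0,1)\), all independent. Given frequencies \(\alpha_\sigma\), put \(X_t:=1\) if \(t+\zeta\) lies in a slot \(\sigma\) and \((\varphi_\sigma+t\alpha_\sigma)\bmod1<1/2\). Otherwise put \(X_t:=0\). Let \(c_\sigma:=\one_{\varphi_\sigma<1/2}\).

A slot is {\it frozen} if \(\alpha_\sigma=0\), and {\it moving} otherwise. We keep 1 and the nonzero frequencies rationally independent. Let \(c\) be the family of bits \(c_\sigma\) of the frozen slots. Given \(c\), the process is a coding of an ergodic rotation on the product of the 2-adic integers and a torus. Its conditional law \(P_c\) is thus ergodic and has entropy zero.

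For \(0\leq k\leq q_i\), let \(A_{i,k}\) be the set of words \(x\) of length \(2^i\) with the following property: for some \(\rho\) modulo \(2^i\), we have \(x_t=c_\sigma\) whenever \(t+\rho\in\sigma\) and \(\sigma\) belongs to a group \((i,k')\) with \(k'>k\). These random sets increase with \(k\) and do not depend on the frequencies. So the sets
\[
B_{i,k}:=A_{i,k}\setminus A_{i,k-1},\qquad1\leq k\leq q_i,
\]
are disjoint.

We choose the frequencies in stages, keeping counters \(k_i\) such that exactly the groups \((i,k)\) with \(k\leq k_i\) are moving. Initially all \(k_i=1\). Let \(\omega^{(m)}\) be the past determined by the frequencies at the start of stage \(m\).

Stage \(m\geq10\): For each \(10\leq i\leq m\) such that
\begin{equation}\label{test}
\E f_m(B_{i,k_i}|\omega^{(m)})>2/q_i,
\end{equation}
increase \(k_i\) by one and set the new group moving. Take the finitely many new frequencies so small that the first \(m\) symbols of \(\omega^{(m)}\) and \(\omega^{(m+1)}\) differ with probability at most \(2^{-m-1}\).

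Suppose the counter \(k_i\) leaves the value \(k\) at stage \(m\). From then on, the first \(m\) symbols change with total probability at most \(2^{-m}\leq1/q_i\). So \(\E f_{m'}(B_{i,k}|\omega^{(m')})>1/q_i\) for all \(m'\geq m\). Since the \(B_{i,k}\) are disjoint, (\ref{test}) cannot hold when \(k_i=q_i\). The construction is therefore well defined, and each counter stabilizes.

\subsection{Proof of the lower bound}
From now on use the final counters and frequencies, and put \(B^*_i:=B_{i,k_i}\). For fixed \(l\) and all large \(m\), the failure of (\ref{test}) gives \(\E f_l(B^*_i|\omega^{(m)})\leq2/q_i\). Letting \(m\to\infty\) and then \(l\to\infty\), we get
\begin{equation}\label{small}
\E f(B^*_i|\omega)\leq2/q_i.
\end{equation}

Generate a second path \(X'\) with the same frozen phases, but with a fresh \(\zeta\) and fresh moving phases. Given all the original variables, \(X'\) has law \(P_c\). Its first \(2^i\) symbols always form a word of \(A_{i,k_i}\). For that word to lie in \(A_{i,k_i-1}\), it must match the \(2i\) bits \(c_\sigma\) of group \((i,k_i)\) for one of the \(2^i\) values of \(\rho\). This group is moving, so these bits are independent of \(X'\). Hence
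\begin{equation}\label{large}
\E[1-P_c(B^*_i)]\leq2^i2^{-2i}=2^{-i}.
\end{equation}

By (\ref{small}), (\ref{large}) and the Borel--Cantelli lemma, almost surely, for all large \(i\),
\[
f(B^*_i|\omega)\leq i^2/q_i\quad\text{and}\quad P_c(B^*_i)\geq1-1/i.
\]
The log-sum inequality, applied to \(B^*_i\) and its complement, gives
\[
D_{2^i}(f,P_c,\omega)\geq\Bigl(1-\frac1i\Bigr)\log\frac{q_i}{i^2}-1\geq i-5\log i-3.
\]
The same inequality shows that \(D_n\) is nondecreasing in \(n\), because \(f\) is a semimeasure. Thus, almost surely, (\ref{goal}) holds with \(P=P_c\) for all large \(n\). This statement involves only \((c,\omega)\). By Fubini's theorem, there is a fixed \(c\) for which it holds \(P_c\)-almost surely.
\qed

\begin{remark}\label{rem-source}
An estimator in the sense of \cite{takahashi} for the time-reversed process reads \(\omega\), and yields a lower estimator as follows. For \(n=2^i\), ask it for all \(P(z)\), \(|z|=n\), with error below \(2^{-n}\). Once all answers \(\hat P(z)\) have arrived, distribute mass \(1/(2i^2)\) among these words in proportion to \(|\hat P(z)|+2^{-n}\), and credit it to their prefixes. If every answer is correct, then \(D_n=O(\log\log n)\). For a countable class of such estimators, Theorem~\ref{th-3}(ii) gives a zero-entropy ergodic process for which this has probability zero. This is Theorem~1 of \cite{takahashi}.
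\end{remark}

\end{document}
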